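# The Price of Decoupling Time in Weighted Flow-Time Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted flow time of a preemptive single-machine schedule is the sum, over all times, of the weight of its unfinished jobs. A standard lower bound lets every time choose its own best schedule. The knapsack-cover LP of Gupta, Kumar, Panigrahi, and Wang is a fractional form of this bound, since none of its constraints involves two different times. We ask how much this decoupling loses, even when all jobs are known in advance.

For $n$ jobs, we show that the worst-case integrality gap of the LP is $\Theta(\log\log\log n)$. For unit weights it is exactly 2. We also show that some offline schedule always keeps the unfinished weight within a factor $O(\log\log n)$ of the minimum at all times simultaneously, and that this is tight. In terms of the weight ratio $W$, the best simultaneous factor is $\Theta(\log W)$, which the online algorithm of Bansal and Dhamdhere already attains. Our upper bounds in $n$ are existence results, and we make no claim about running time.

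## 1 Introduction.

A single machine must process $n$ jobs, with preemption allowed. Job $j$ has a release time $r_j$, a size $p_j$ and a weight $w_j$. If $A(t)$ is the set of released, unfinished jobs at time $t$, then the weighted flow time is $\sum_t w(A(t))$. Let $\mathrm{OPT}$ be its minimum, and let $\mathrm{opt}_t$ be the minimum of the single term $w(A(t))$ over all schedules. Clearly $\mathrm{OPT}\ge\sum_t \mathrm{opt}_t$.

Gupta, Kumar, Panigrahi, and Wang [12] build a dual-fitting framework on this inequality. Their LP splits into a separate covering program for each time. They prove that its integrality gap lies between 2 and 11 for unit weights. Their analysis of the algorithm of [4] bounds the gap by $O(\log W)$ in general, where $W$ is the ratio of the largest weight to the smallest.

For unit weights the inequality is an equality, because the Shortest Remaining Processing Time rule (SRPT) is optimal at every time [17]. With weights, different times can prefer different schedules. Can these preferences be reconciled up to a constant factor?

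The known online lower bounds [3, 15] do not answer this, since they exploit the algorithm's ignorance of the future. Offline, the problem has a PTAS [1]. If all jobs are released together, one schedule is within a factor 4 of $\mathrm{opt}_t$ at every time [10]. One might therefore expect a constant gap.

### 1.1 Our Results and Techniques.

The gap is unbounded, and we determine its order in $n$.

**Theorem 1.1 (Integrality Gap).** *Over instances with at most $n$ jobs, the worst-case integrality gap of the weighted LP of [12] is $\Theta(\log\log\log n)$. So is the worst-case value of $\mathrm{OPT}/\sum_t\mathrm{opt}_t$. As a function of $W$, the gap is $\Omega(\log\log W)$. For unit weights, it is exactly 2.*

Requiring one schedule to be good at every time, rather than on average, costs exponentially more.

**Theorem 1.2 (Simultaneous Approximation).**

*(a) Every instance has a distribution over offline schedules such that, for every $t$, we have $w(A(t))\le O(\log\log n)\,\mathrm{opt}_t$ with probability one, and $\mathbb E[w(A(t))]\le O(\log\log\log n)\,\mathrm{opt}_t$.*

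*(b) For every integer $K\ge1$ there is an instance with $W\le2^K$ and $n\le 2^{2^{O(K)}}$ on which every schedule has a time $t$ with $w(A(t))\ge\frac{K+2}{8}\,\mathrm{opt}_t>0$.*

The algorithm of [4] keeps $w(A(t))\le O(\log W)\,\mathrm{opt}_t$ at all times (see also [12, Section 6]). By part (b), knowing the future does not improve the order of this guarantee.

**The Upper Bound.** We first reduce scheduling to a covering problem on a tree, losing a constant factor. Jobs are grouped into *bundles*, each of which absorbs the overload of one time interval. The difficulty is that a job must stay unfinished while it waits to join a bundle. We pay for the waiting jobs by giving each unfinished bundle a nearly private part of a budget line.

We then decide how long to hold each bundle. A heavy-path decomposition of the tree handles all but $O(\log\log n)$ scales of bundles at constant cost, and this step uses knowledge of the future. Random thresholds handle the remaining scales at a cost logarithmic in their number.

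**The Lower Bounds.** We place all branches of an adversary's decision tree in one instance, in depth-first order. This helps the scheduler, which can use jobs from earlier branches to clear the backlog of later ones. We therefore prove a stronger statement by induction, in which the scheduler may violate feasibility by paying a penalty. An outside job that rescues a subinstance pays that subinstance's penalty.

### 1.2 Related Work.

Knapsack-cover inequalities are due to Carr et al. [8]. Bansal and Pruhs [5] applied them to scheduling with release times, using an LP whose variables link different times. The decoupled LP of [12] has since been used for other information models [11, 16]. Azar and Touitou [2] give time-by-time guarantees that are logarithmic in the size or density ratio.

Our lower bounds build on two online constructions. Bansal and Chan [3] proved a deterministic bound of $\Omega(\sqrt{\log W/\log\log W})$. They release smaller instances at decreasing scales, then a heavy job, and finally a long stream of small jobs. Lindermayr [15] proved randomized bounds of $\Omega(\log\log W)$ and $\Omega(\log\log\log n)$ by choosing the measuring time from a geometric distribution. We use both the gadget and this distribution. What we add is the passage to a single, fully known instance, and the penalty induction, which also removes the capping and averaging steps of [15].

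Before its final stream, the construction of [15] reaches a gap $\rho$ with $2^{2^{O(\rho)}}$ jobs: it has $2^{O(\rho)}$ rounds, each multiplying the number of jobs by $2^{O(\rho)}$. Hence no online algorithm has the expected guarantee of Theorem 1.2(a).

**Paper Outline:** Section 2 treats a single time and settles unit weights. Section 3 describes the bundling algorithm and Section 4 analyzes it. Section 5 builds the schedule. Section 6 proves the lower bounds.

### 1.3 Preliminaries and Notation.

Release times are nonnegative integers, sizes are positive integers, and the machine works in unit slots. Job $j$ is *alive* at time $t$ if $r_j\le t<C_j$, where $C_j$ is its completion time. Let $J$ be the set of jobs and $J(t)=\{j:r_j\le t\}$. Logarithms are binary, and are taken to be at least 1 inside asymptotic bounds.

The *excess* of a nonempty set $S\subseteq J(t)$ is
$$e(S,t)=\max\{0,\ p(S)-(t-\min_{j\in S}r_j)\}.$$
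A set $X\subseteq J(t)$ is *feasible at $t$* if no subset of $J(t)\setminus X$ has positive excess. We use the classical feasibility condition for deadlines [13].

**Fact 1.3.** *The jobs of $J(t)\setminus X$ can be finished by time $t$ if and only if $X$ is feasible at $t$. Deadlines $d_j\ge r_j$ can all be met if and only if $\{j\in J(t):d_j>t\}$ is feasible at $t$ for every $t$.*

In particular, $\mathrm{opt}_t$ is the minimum weight of a set that is feasible at $t$.

## 2 The Relaxation at a Single Time.

The LP of [12] has value $\sum_t \mathrm{lp}_t$, where
$$\mathrm{lp}_t=\min\Big\{\sum_{j\in J(t)}w_jx_j\ :\ \sum_{j\in S}\min(p_j,e(S,t))\,x_j\ge e(S,t)\ \ \forall S\subseteq J(t),\ \ x\ge0\Big\}.$$
Its integrality gap is the supremum of $\mathrm{OPT}/\sum_t\mathrm{lp}_t$. We first show that fractionality loses at most a factor 2. The proof is the standard primal-dual argument for knapsack-cover LPs [6, 7, 9].

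**Lemma 2.1 (Local Gap).** *For every $t$, $\mathrm{lp}_t\le\mathrm{opt}_t\le2\,\mathrm{lp}_t$.*

*Proof.* Write $e(S)$ for $e(S,t)$. A feasible set $X$ has $p(X\cap S)\ge e(S)$ for all $S$, which gives the first inequality.

The dual maximizes $\sum_Se(S)y_S$ over $y\ge0$, subject to $\sum_{S\ni j}\min(p_j,e(S))y_S\le w_j$. Start with $F=\emptyset$ and $y=0$. While $F$ is infeasible, choose $S\subseteq J(t)\setminus F$ of maximum excess, raise $y_S$ until the constraint of some $j\in S$ is tight, and add $j$ to $F$. Then scan the added jobs in reverse order, deleting each one whose removal preserves feasibility. Call the result $X$.

Consider an iteration that started with $F$ and chose $S$. Let $j$ be the earliest-released job of $X\cap S$. Since $j$ was not deleted, some set $S'$ disjoint from $(F\cup X)\setminus\{j\}$ has positive excess. It contains $j$, because $X$ is feasible. Adding $(X\cap S)\setminus\{j\}$ to $S'$ preserves its earliest release time and its disjointness from $F$. The choice of $S$ therefore gives $p((X\cap S)\setminus\{j\})<e(S)$. Hence
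$$w(X)=\sum_Sy_S\sum_{j\in X\cap S}\min(p_j,e(S))\le2\sum_Se(S)y_S\le 2\,\mathrm{lp}_t.\qquad\square$$

For unit weights, SRPT gives $\mathrm{OPT}=\sum_t\mathrm{opt}_t$, so the gap is at most 2. It is at least $2-\varepsilon$ for every $\varepsilon>0$ by [12, Theorem 7.1]. This proves the last statement of Theorem 1.1. For general weights, it remains to compare $\mathrm{OPT}$ with $\sum_t\mathrm{opt}_t$.

## 3 An Algorithm for Forming Bundles.

### 3.1 Steps and Covers.

The instance splits at any time with $\mathrm{opt}_t=0$. We may thus assume that $\mathrm{opt}_t>0$ exactly for $0\le t<t_{\rm end}$.

Mark a time $t<t_{\rm end}$ if a job is released at $t$, or if $\lfloor\log\mathrm{opt}_t\rfloor\ne\lfloor\log\mathrm{opt}_{t-1}\rfloor$. Between releases, $\mathrm{opt}_t$ is nonincreasing, and it always lies in $[w_j,nw_j]$ for some $j$. So there are $O(n^2\log n)$ marked times.

For each marked time, in order, create one *idle step*, followed by one step for each job released at that time. Number the steps $1,\dots,N$, so that $N=O(n^3)$. Let $t_k$ be the time of step $k$, with $t_0=0$. We name each job by its step. At idle steps we put $p_k=0$ and ignore references to job $k$. Scale the weights so that each is at least $N$.

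Let $D_k=\sum_{i\le k}p_i-t_k$. A job set $X$ *covers* the interval of steps $(\tau,k]$ if
$$p(X\cap(i,k])\ge D_k-D_i\qquad\text{for all }\tau\le i<k.$$
The inequality says that the jobs of $(i,k]\setminus X$ have total size at most $t_k-t_i$. We need two consequences.

1. If $k$ is the last step at its time, then $X\subseteq J(t_k)$ covers $(0,k]$ exactly when it is feasible at $t_k$. The idle steps supply the constraints that start at release times.
2. If $X$ covers several intervals whose union is $(0,k]$, then it covers $(0,k]$. This follows by downward induction on $i$, using an interval that contains $i+1$.

Let $L=1536$. Our goal in Sections 3 and 4 is the following.

**Proposition 3.1 (Bundles).** *Put $g_0=0$ and $P_0=\emptyset$. For each step $k\ge1$ there are a power $s_k$ of 16, a positive multiple $g_k$ of $s_k$, a bundle $X_k$ of jobs, and a set $P_k$ of waiting jobs, such that:*

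*(a) $w(X_k)\le3s_k$, and $X_k$ covers $(\tau,k]$ for some $\tau<k$ with $g_\tau\le g_k-s_k$;*

*(b) $w(P_k)\le96g_k$, and $X_k\cup P_k\subseteq P_{k-1}\cup\{k\}$;*

*(c) $g_k\le L\,w(X)+k$ for every set $X$ that covers $(0,k]$.*

Thus $g_k$ is a budget for step $k$, and bundle $X_k$ is paid for by the last $s_k$ units of this budget.

### 3.2 The Algorithm Bundle.

The algorithm stores unfinished bundles in *stations*. A station $S$ has the following fixed data:

- a *scale* $s_S\in\{1,16,16^2,\dots\}$, and a *position* $u_S$ that is a positive multiple of $s_S$;
- a *birth step* $b_S$, and an *origin* $\tau_S\le b_S$;
- a job set $C_S$, its *core*, and a number $z_S$, its *initial height*.

A job $j$ is *eligible* for $S$ if $j>b_S$ and $w_j\le s_S$. Let $f_S(m)$ be the maximum of $\sum p_jx_j$ subject to $\sum w_jx_j\le m$ and $0\le x\le1$, over the eligible jobs seen so far. The *reserve* $R_S$ is the support of the greedy solution for $m=s_S$, with ties broken by index. A job that is outside the reserve after its own step never enters it later. The *content* and *height* of $S$ are
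$$Y_S=C_S\cup R_S,\qquad h_S=z_S+f_S(s_S).$$

The *zone* of a pair $(u,s)$ is $[u,u+s/16)$. A station $S$ is

- a *source* of $(u,s)$ if $s_S\le s/16$ and $u_S\le u-s$;
- a *rival* of $(u,s)$ if $s_S\le s/256$ and $u_S<u+s/16$.

The zone, sources and rivals of a station $T$ are those of $(u_T,s_T)$.

The *fresh station* of step $k$ has scale 1, position $g_k+1$, birth step and origin $k$, empty core, and initial height $D_k$. We start with the fresh station of step 0. Step $k\ge1$ has four phases.

1. **Prepare offers.** Consider every pair $(u,s)$ that has a source, where $s\ge16$ is a power of 16 and $u\le Lw(J)+N+1$ is a multiple of $s$. Choose a source $S$ of maximum height. The pair's *offer* has set $Y_S$ and height $h_S$. If $w_k\le s/16$, add job $k$ to the set and $p_k$ to the height.

2. **Update reserves.** Show job $k$ to all existing stations.

3. **Examine offers**, in nondecreasing order of scale. Reject the offer for $(u,s)$ if
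   - (i) $u$ is in the zone of a current station of scale at least $s$, or
   - (ii) some current rival of $(u,s)$ is at least as high as the offer.

   Otherwise, delete the rivals whose positions are in the zone of $(u,s)$, and create a station at $(u,s)$. Its core and initial height are the offer's set and height. Its *parent* is the chosen source, whose origin it inherits.

4. **Close a bundle.** Among stations with $h_S\ge D_k$, choose one of minimum position. Set $g_k=u_S$, $s_k=s_S$ and $X_k=Y_S$. Delete all stations at positions at least $g_k$, and add the fresh station of step $k$. Let $P_k$ be the union of the contents of all stations.

Lemma 4.4 shows that the station required in phase 4 exists.

## 4 The Analysis of Bundle.

### 4.1 Properties of Stations.

A reserve has at most one fractional job, so $w(R_S)\le2s_S$. By induction on the birth step,
$$w(C_S)\le \tfrac{3}{16}s_S+\tfrac1{16}s_S=s_S/4,\qquad w(Y_S)\le3s_S,\qquad g_{\tau_S}\le u_S-s_S.\tag{4.1}$$

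**Claim 4.1 (Packing).** *At the end of step $k$, the zones of all stations other than the new fresh station lie in $[0,g_k)$, and no point is in more than two zones.*

*Proof.* We maintain two invariants. No two stations have the same position and scale, and the zone of a station of scale $s$ contains no station of scale at most $s/256$. Phase 3 preserves both, by rule (i) and the deletions.

Suppose that $T$ survives phase 4, so $u_T<g_k$. If $s_T\ge256s_k$, then its zone avoids $g_k$ by the second invariant. Otherwise $u_T$ and $g_k$ are both multiples of $s_T/16$. In either case the zone ends by $g_k$. Adding the fresh station therefore preserves the invariants.

Zones are aligned intervals whose lengths are powers of 16, so intersecting zones are nested. By the invariants, their scales differ by a factor of exactly 16. Three zones thus cannot share a point. $\square$

For $\tau_S\le i$, define the *ancestor* $S^i$ by following parents from $S$ until reaching a station born at or before step $i$. If $S$ exists after step $i$, then $S^i$ exists at the end of step $i$. Its position and scale are at most those of $S$. We write $h_S(i)$ for the height at the end of step $i$.

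**Claim 4.2 (Growth).** *If $S$ exists after phase 3 of step $k$ and $\tau_S\le i<k$, then*
$$h_S\le h_{S^i}(i)+p(Y_S\cap(i,k]).$$

*Proof.* Suppose first that $b_S\le i$. The part of the current greedy solution on jobs up to $i$ was feasible for the knapsack at step $i$. The rest has value at most $p(R_S\cap(i,k])$.

If $b_S>i$, apply induction to the parent at step $b_S-1$; nothing is needed if this step is $i$. We get $z_S\le h_{S^i}(i)+p(C_S\cap(i,b_S])$. Now add $f_S(s_S)\le p(R_S)$. $\square$

The next claim shows that an old station can absorb an offer that it blocks under rule (i).

**Claim 4.3 (Absorption).** *Let $S$ and $T$ exist at the end of step $k$, where $T$ was created from an offer at step $b$. If $S$ is a source or a rival of $T$, then $h_S\le z_T+p(Y_S\cap(b,k])$.*

*Proof.* If $\tau_S\ge b$, then $T$ survived phase 4 of step $\tau_S$. Its zone then ends by $g_{\tau_S}<u_S$, which is impossible for a source or rival $S$. So $\tau_S<b$. The ancestor $S'=S^b$ is also a source or rival of $T$, and it is not the fresh station of step $b$. By Claim 4.2, it suffices to prove $h_{S'}(b)\le z_T$.

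If $S'$ is a rival, then it was present when the offer for $T$ was examined, since smaller scales come first. Rule (ii) gives the inequality.

If $S'$ is a source, then either it or its parent was a source of $T$ in phase 1 of step $b$. The height $h_{S'}(b)$ exceeds that source's phase-1 height by at most $p_b$, and it can exceed it only if $w_b\le s_{S'}\le s_T/16$. In that case the offer for $T$ also received $p_b$. That offer used the highest source, so $h_{S'}(b)\le z_T$. $\square$

### 4.2 Comparison with an Arbitrary Cover.

Say that a height $y$ is *available at price $\Phi$* if some station $S$ and some $m\in[s_S/2,s_S]$ satisfy
$$y\le z_S+f_S(m)\qquad\text{and}\qquad u_S+L(m-s_S/2)\le\Phi.$$
For a job set $X$, put $y_0=D_0$ and
$$y_k^+=y_{k-1}+p(X\cap\{k\}),\qquad y_k=\min(D_k,y_k^+),\qquad \Phi_k=L\,w(X\cap(0,k])+k.$$
Unrolling gives $y_k=\min_{0\le i\le k}\big(D_i+p(X\cap(i,k])\big)$. So $X$ covers $(0,k]$ exactly when $y_k=D_k$.

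**Lemma 4.4 (Price Lemma).** *Every step $k$ is well defined. For every $X$, the height $y_k^+$ is available at price $\Phi_k$ after phase 3, and $y_k$ is available at price $\Phi_k+1$ after phase 4.*

*Proof.* We use induction on $k$, for all $X$ at once. Initially $y_0$ is available at price 1.

Deletions in phase 3 preserve availability. Indeed, the new station's initial height exceeds the deleted station's height, and its position is no larger.

Let $(S,m)$ show that $y_{k-1}$ is available at price $\Phi_{k-1}+1$. If $k\notin X$, the same pair works for $y_k^+$. If $k\in X$ and $m+w_k\le s_S$, then $(S,m+w_k)$ works after phase 2.

It remains to treat $k\in X$ with $m+w_k>s_S$. Put $a=\max(s_S/2,w_k)$. Then
$$\Phi_k\ge u_S+L(m+w_k-s_S/2)\ge u_S+La.$$
Let $s$ be the least power of 16 that is at least $16\max(s_S,w_k)$, so $s\le256a$. Let $u$ be the least multiple of $s$ that is at least $u_S+s$. Since $u<u_S+2s$,
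$$u+\frac{s}{16}+\frac{Ls}{512}\le u_S+768a+\frac{La}{2}\le\Phi_k.\tag{4.2}$$
In particular, phase 1 considers $(u,s)$. The station $S$ is a source and $w_k\le s/16$, so the offer has height at least $y_k^+$. There are three outcomes.

*The offer is accepted.* Then $y_k^+$ is available at price $u$.

*Rule (ii) rejects it.* The rival $T$, with $m=s_T\le s/256$, makes $y_k^+$ available at price $u+s/16+Ls/512$.

*Rule (i) rejects it.* Let $T$ be the blocking station. It was born before step $k$, because larger scales have not yet been examined and each pair is examined once. If $s_T=s$, then $u_T=u$ and $S$ is a source of $T$. If $s_T>s$, then $S$ is a rival of $T$. Claim 4.3, applied at the end of step $k-1$, gives
$$y_k^+\le z_T+p(Y'),\qquad\text{where } Y'=(Y_S\cap(b_T,k-1])\cup\{k\}.$$
We have $w(Y')\le3s_S+w_k\le s/4\le s_T/2$. So all jobs of $Y'$ are eligible for $T$, and $p(Y')\le f_T(s_T/2)$. Thus $y_k^+$ is available at price $u_T\le u$.

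By (4.2), the price is at most $\Phi_k$ in each case. Taking $X=J$, which covers $(0,k]$, shows that some station has height at least $D_k$. Hence phase 4 is well defined.

If the station witnessing $y_k^+$ survives phase 4, it also witnesses $y_k$. Otherwise $g_k\le\Phi_k$, and the fresh station makes $y_k\le D_k$ available at price $g_k+1$. $\square$

*Proof of Proposition 3.1.* At the end of any step $i$, every station has height at most $D_i$. For the station $S$ chosen in step $k$, Claim 4.2 therefore gives $D_k\le D_i+p(X_k\cap(i,k])$ whenever $\tau_S\le i<k$. Together with (4.1), this proves (a).

By Claim 4.1, the scales of the stations with nonempty content sum to at most $32g_k$. So $w(P_k)\le96g_k$. New cores and reserves use only job $k$ and jobs of $P_{k-1}$, which proves (b).

If $X$ covers $(0,k]$, then $y_k^+\ge D_k$. Lemma 4.4 gives a station of height at least $D_k$ at a position at most $\Phi_k$, which proves (c). $\square$

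## 5 From Bundles to a Schedule.

Form a tree on $\{0,\dots,N\}$ in which the parent of $k\ge1$ is the last $i<k$ with $g_i<g_k$. The path from the root to $k$, without the root, is
$$\Sigma_k=\{1\le i\le k:\ g_i<g_{i'}\text{ for all }i<i'\le k\}.$$
The *budget interval* of step $j$ is the real interval $I_j=(g_j-s_j,g_j]$. Step $j$ *spans* $v$ if $v\in\Sigma_j$ and $g_v\in I_j$.

**Claim 5.1.** *Suppose that $B\subseteq\{1,\dots,k\}$ and every $v\in\Sigma_k$ is spanned by a member of $B$. Then $\bigcup_{j\in B}X_j$ covers $(0,k]$.*

*Proof.* Let $j$ span $v$, and let $v'$ be the parent of $v$. Every $i\in(v',j]$ has $g_i\ge g_v>g_j-s_j$. So the step $\tau$ in Proposition 3.1(a) is at most $v'$, and $X_j$ covers $(v',j]$. These intervals have union $(0,k]$. $\square$

Let $\Lambda=\max(16,\log^2N)$. Call step $j$ *short* if $s_j\le g_j/\Lambda$, and *long* otherwise. This depends only on $I_j$.

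### 5.1 Long Steps.

We use exponential thresholds, in the spirit of randomized ski rental [14]. Let $c=\ln\log\Lambda$. For each distinct budget interval $(g-s,g]$ of a long step, draw an independent exponential variable $\xi$ of mean 1. Give every step $j$ with that interval the threshold
$$\beta_j=g-\tfrac s2\min(1,\xi/c).$$
For short steps put $\beta_j=g_j$. A step $j\in\{1,\dots,k\}$ is a *record at $k$* if $\beta_j<\beta_i$ for all $j<i\le k$.

**Lemma 5.2 (Records).** *Every $v\in\Sigma_k$ is spanned by a long record at $k$ or by a short member of $\Sigma_k$. The sum of $s_j$ over the long records at $k$ is always $O(g_k\log\Lambda)$, and its expectation is $O(g_k\log\log\Lambda)$.*

*Proof.* Let $j$ be the last minimizer of $\beta$ on $[v,k]$. It is a record, $v\in\Sigma_j$, and
$$g_j-s_j<\beta_j\le\beta_v\le g_v\le g_j.$$
So $j$ spans $v$. If $j$ is short, then $g_j=\beta_j<\beta_i\le g_i$ for $j<i\le k$, and hence $j\in\Sigma_k$.

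Records have distinct budget intervals. These lie in $(0,2g_k]$, because $g_j/2\le\beta_j\le g_k$. Distinct long intervals of length $s$ are disjoint, and there are fewer than $\Lambda$ of them. The total length of the distinct long intervals inside $(0,2g_k]$ is thus at most
$$\sum_{s=16^i\le2g_k}\min(\Lambda s,2g_k)=O(g_k\log\Lambda).\tag{5.1}$$

Now consider the threshold $\beta$ of a long interval $(g-s,g]$. For $x\in(g-s/2,g]$ we have $\Pr[\beta<x]=e^{-2c(g-x)/s}$. Integrating gives
$$s\Pr[\beta<x]\le2c\,\mathbb E[(x-\beta)^+]+se^{-c}.\tag{5.2}$$
This holds for every real $x$: the left side is zero for $x\le g-s/2$, and constant for $x\ge g$.

Put $M_j=\min(2g_k,\beta_{j+1},\dots,\beta_k)$. Then $j$ is a record exactly when $\beta_j<M_j$, and telescoping gives $\sum_{j\le k}(M_j-\beta_j)^+\le2g_k$. Only the last occurrence of an interval among the first $k$ steps can be a record. For that occurrence, $\beta_j$ is independent of $M_j$.

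Apply (5.2) with $x=M_j$ to the last occurrences of the long intervals inside $(0,2g_k]$. By (5.1), the expected sum is at most
$$4cg_k+e^{-c}\,O(g_k\log\Lambda)=O(cg_k).\qquad\square$$

### 5.2 Short Steps.

Partition the tree into heavy paths [18], by joining every internal node to a child with the largest subtree. Each $\Sigma_k$ meets $O(\log N)$ heavy paths.

For a heavy path $H$, let $F_H$ be its set of short steps. Choose a minimal $F_H^*\subseteq F_H$ whose budget intervals have the same union as those of $F_H$. By minimality, no point lies in three intervals of $F_H^*$.

At step $k$, consider each $H$ that meets $\Sigma_k$, and let $v_H$ be the deepest node of $H\cap\Sigma_k$. We *retain*

- **(S1)** every $j\in F_H^*$ with $j\le k$ and $g_j-s_j<g_{v_H}$;
- **(S2)** every $j\in F_H\cap\Sigma_k$ such that $I_j$ meets $I_{j^*}$ for some $j^*\in F_H^*$ with $j^*>k$.

Rule (S2) provides temporary cover until a chosen bundle is formed.

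**Lemma 5.3 (Thinning).** *A step $j<k$ retained at $k$ is also retained at $k-1$. Every node spanned by a short member of $\Sigma_k$ is spanned by a step retained at $k$. The sum of $s_j$ over the steps retained at $k$ is $O(g_k)$.*

*Proof.* The first statement is immediate for (S2). For (S1), let $v$ be whichever of $j$ and $v_H$ is closer to the root. Then $v\in\Sigma_k$ and $v\le j<k$, so $v\in H\cap\Sigma_{k-1}$. Also $g_j-s_j<g_v$. Thus (S1) applies at $k-1$.

Next, let $j\in F_H\cap\Sigma_k$ span $v$, and choose $j^*\in F_H^*$ with $g_v\in I_{j^*}$. If $j^*>k$, then (S2) retains $j$. Otherwise (S1) retains $j^*$, as $g_v\le g_{v_H}$. Both $v$ and $j^*$ lie on the path from the root to the bottom of $H$, and $g_v\le g_{j^*}$. So $j^*$ spans $v$.

For the last statement, put $\delta=2g_k/\Lambda$. A short step $j$ with $g_j-s_j<g_k$ has $g_j\le2g_k$, and hence $s_j\le\delta$. Fix $H$, with top node $a_H$. Its (S1) intervals lie in $(g_{a_H}-\delta,\ g_{v_H}+\delta]$, so their total length is at most $2(g_{v_H}-g_{a_H})+4\delta$.

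In (S2), we have $g_{j^*}>g_{v_H}$ and $s_{j^*}\le\delta$. So $g_j\in(g_{v_H}-\delta,\ g_{v_H}]$. Steps of $\Sigma_k$ with a given scale $s\le\delta$ have distinct values $g_j$, all multiples of $s$. They therefore contribute at most $s(\delta/s+1)\le2\delta$. All scales below $\delta/N$ together contribute at most $\delta$. Thus (S2) contributes $O(\delta\log N)$ for this path.

Summing over the heavy paths gives $2g_k+O(\delta\log^2N)=O(g_k)$. $\square$

### 5.3 Putting It Together.

*Proof of Theorem 1.2(a).* Let $B_k$ consist of the long records at $k$ and the short steps retained at $k$. Define
$$Z_k=P_k\cup\bigcup_{j\in B_k}X_j.$$
By Claim 5.1 and Lemmas 5.2 and 5.3, the set $Z_k$ covers $(0,k]$. Since $B_k\subseteq B_{k-1}\cup\{k\}$, Proposition 3.1(b) gives $Z_k\subseteq Z_{k-1}\cup\{k\}$. Moreover, $w(Z_k)$ is always $O(g_k\log\log n)$, and its expectation is $O(g_k\log\log\log n)$.

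For $t<t_{\rm end}$, let $k(t)$ be the last step whose time is at most $t$. The set $Z_{k(t)}$ is feasible at the time of that step, and hence at $t$. Give job $j$ as its deadline the first $t\ge r_j$ with $j\notin Z_{k(t)}$, or $t_{\rm end}$ if there is none. Fact 1.3 gives a schedule that finishes by $t_{\rm end}$ and has $A(t)\subseteq Z_{k(t)}$.

Finally, for $k=k(t)$, Proposition 3.1(c), the scaling of the weights and the marking rule give
$$g_k\le L\,\mathrm{opt}_{t_k}+N\le(L+1)\,\mathrm{opt}_{t_k}\le2(L+1)\,\mathrm{opt}_t.\qquad\square$$

Summing the expectations over $t$ gives $\mathrm{OPT}\le O(\log\log\log n)\sum_t\mathrm{opt}_t$. With Lemma 2.1, this proves the upper bounds in Theorem 1.1.

## 6 Lower Bounds.

### 6.1 Job Trees.

A *job tree* is a rooted ordered tree whose non-root nodes are jobs. Each job $v$ has a positive integer weight $w_v$ and an *anchor* $\pi(v)$, which is a proper ancestor. The job *protects* the nodes on the path from $v$ up to, but excluding, $\pi(v)$. Define $d(\mathrm{root})=0$ and $d(v)=d(\pi(v))+w_v$.

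Traverse the tree depth first, and let $V(v)$ be the set of jobs entered before the traversal leaves $v$. A *plan* assigns a set $Z_v\subseteq V(v)$ to every job $v$, such that
$$Z_v\cap V(u)\subseteq Z_u\quad\text{whenever $u$ is left before $v$.}\tag{6.1}$$
In words, a discarded job cannot be recovered. The plan *fails at $v$* if some job on the path from the root to $v$ is not protected by any member of $Z_v$.

**Lemma 6.1 (Realization).** *Take a job tree with $n_0$ jobs and height $H$, and positive integers $\Gamma$ and $\ell_v$, one $\ell_v$ for each job $v$. There is an instance consisting of the tree jobs and $\sum_v\ell_v$ jobs of unit size and weight. It has disjoint time intervals, the pauses, where the pause of $v$ has $\ell_v$ slots, such that:*

*(a) $\mathrm{opt}_t\le d(v)+1$ throughout the pause of $v$.*

*(b) The sum of $\mathrm{opt}_t$ over all times outside the pauses is at most $\Delta:=\Gamma(4n_0)^{H+1}\sum_vw_v$.*

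*(c) For any schedule and any choice of one time $t_v$ in each pause, the sets of tree jobs alive at the times $t_v$ form a plan. If it fails at $v$, then $w(A(t_v))\ge\Gamma/2$.*

*Proof.* For a job $v$ at distance $i$ from the root, put $\rho_v=\Gamma(4n_0)^{H-i}$. Let $B(v)$ be the sum of $\rho$ over the jobs on the path to $v$, with $B(\mathrm{root})=0$. Set $p_v=B(v)-B(\pi(v))$.

Run the traversal with a clock. On entering $v$, release it and advance the clock by $p_v-\rho_v$. On leaving $v$, first insert its pause, releasing one unit job at the start of each slot, and then advance the clock by $\rho_v$. Order jobs as this procedure releases them.

Call the released volume minus the clock the *backlog*. Just before $v$ is released, it equals $B(\mathrm{parent}(v))$. From the release of $v$ until the end of its pause, it is at least $B(v)$. At a time $t$ in that pause it equals $B(v)+1$, counting the unit job released at $t$.

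For (a), let $X$ contain this unit job and the jobs of the chain $v,\pi(v),\pi^2(v),\dots$. Take any $j\in J(t)$. Let $u$ be the last chain job that strictly precedes $j$, or the root if there is none. The backlog just before $j$ is released is at least $B(u)$. So the jobs of $J(t)$ from $j$ onward have total size at most
$$t-r_j+B(v)+1-B(u).$$
Those in $X$ have total size exactly $B(v)+1-B(u)$. Hence $X$ is feasible at $t$, and it weighs $d(v)+1$.

For (b), run the unit jobs at once and the tree jobs in the other slots. This finishes all jobs when the clock stops. There are $\sum_vp_v\le\Gamma(4n_0)^{H+1}$ other slots, and only tree jobs are alive in them.

For (c), condition (6.1) holds because finished jobs stay finished. Suppose that $u$ is an unprotected job on the path to $v$. At time $t_v$, the jobs from $u$ onward have remaining volume at least $B(v)-B(\mathrm{parent}(u))\ge\rho_u$. The alive tree jobs among them lie in the subtree of $u$ and do not protect $u$, so their anchors also lie in this subtree. Each has size at most $\rho_u\sum_{i\ge1}(4n_0)^{-i}\le\rho_u/(2n_0)$. Thus at least $\rho_u/2\ge\Gamma/2$ unit jobs are alive. $\square$

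### 6.2 Stacks and Penalties.

A *stack* of a job tree $\mathcal T$ is a finite job tree built as follows. Start with one copy of $\mathcal T$. Every job of every copy receives exactly one attachment, placed after its children in that copy. The attachment is either

- a new copy of $\mathcal T$, whose root is identified with that job, or
- a *cap*, which is a leaf anchored at the root of the whole stack.

We identify a copy with its set of non-root nodes. A plan for the stack induces the plan $(Z_v\cap C)_{v\in C}$ on each copy $C$.

A *route* is a sequence $v_1\in C_1,\dots,v_\ell\in C_\ell$, where $C_1$ is the first copy and $C_{i+1}$ is attached at $v_i$. If $d_i$ is the value of $d$ at $v_i$ computed within $C_i$, then $d(v_\ell)=\sum_id_i$. Given a plan, put $x_i=w(Z_{v_i}\cap C_i)$. Let $q_i\in\{0,1\}$ indicate whether the plan induced on $C_i$ fails at $v_i$.

The *score with penalty $M$* is
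$$\sigma_M(v)=w(Z_v)+M\cdot\mathbf 1[\text{the plan fails at }v].$$

**Lemma 6.2 (Penalty Lemma).** *Suppose that all caps weigh at least $M$. Every route satisfies*
$$\sigma_M(v_\ell)\ge\sum_{i\le\ell}x_i+Mq_\ell.$$
*If a cap $y$ is attached at $v_\ell$, then $\sigma_M(y)\ge\sum_{i\le\ell}x_i+M$.*

*Proof.* The jobs of $Z_{v_i}\cap C_i$ are entered before the attachment at $v_i$. Also, $v_i$ is left no earlier than $v_\ell$ or $y$. By (6.1), these jobs belong to $Z_{v_\ell}$ and to $Z_y$. This accounts for $\sum_ix_i$.

A node of $C_\ell$ can be protected only by jobs of $C_\ell$ and by caps. So if $q_\ell=1$, either $Z_{v_\ell}$ contains a cap or the plan fails at $v_\ell$. Similarly, either $y\in Z_y$ or the plan fails at $y$. Each alternative contributes at least $M$. $\square$

### 6.3 No Schedule Is Good at All Times.

Let $\mathcal T_0$ have one job, of weight 1. For $k\ge1$, let $\mathcal T_k$ be the following stack of $\mathcal T_{k-1}$. A job $v$ receives a new copy if $d(v)\le2^{k-1}$, and otherwise a cap of weight $d(v)$. By induction, all jobs of $\mathcal T_k$ satisfy $1\le w_v\le d(v)\le2^k$. The new caps weigh more than $2^{k-1}$, and each has the same value of $d$ as its parent.

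**Claim 6.3.** *Every plan for $\mathcal T_k$ has a job $v$ with $\sigma_{2^{k-1}}(v)\ge\frac{k+2}{4}\,d(v)$.*

*Proof.* For $k=0$ the score is at least $1/2$. For $k\ge1$, build a route by choosing in each copy a job supplied by induction, so that
$$x_i+2^{k-2}q_i\ge\tfrac{k+1}{4}\,d_i.$$
Stop at the first $v_\ell$ with $q_\ell=1$, and take $v=v_\ell$. If the route reaches a cap without any such failure, let $v$ be that cap. At most one $q_i$ is nonzero, so in both cases Lemma 6.2 gives
$$\sigma_{2^{k-1}}(v)\ge\tfrac{k+1}{4}\,d(v)-2^{k-2}+2^{k-1}\ge\tfrac{k+2}{4}\,d(v).\qquad\square$$

*Proof of Theorem 1.2(b).* Realize $\mathcal T_K$ with all $\ell_v=1$ and $\Gamma=(K+2)2^K$. Given a schedule, take the job $v$ from Claim 6.3. Whether or not the plan fails at $v$, Lemma 6.1 gives
$$w(A(t_v))\ge\tfrac{K+2}{4}\,d(v)\ge\tfrac{K+2}{8}\,\mathrm{opt}_{t_v}.\tag{6.2}$$
Here $\mathrm{opt}_{t_v}>0$, since a job is released at $t_v$.

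To count jobs, let $z=4^{-K}$ and $G_k=\sum_{v}z^{d(v)}$, summed over the jobs of $\mathcal T_k$. Each job of a copy ends a unique route and carries at most one new cap. So
$$G_k\le2\sum_{\ell\ge1}G_{k-1}^\ell\le4G_{k-1}\qquad\text{whenever }G_{k-1}\le1/2.$$
As $G_0=z$, we get $G_K\le1$. Since $d(v)\le2^K$, the tree has at most $4^{K2^K}$ jobs. The instance has twice as many, and $W\le2^K$. $\square$

**Remark 6.4.** The argument also gives an $\Omega(\log W)$ bound on the competitive ratio of deterministic online algorithms. Inequality (6.2) holds at some $v$ for any pause lengths and any choice of the times $t_v$. So an adversary can prolong each pause until the first inequality in (6.2) is violated, and some pause never ends. Ending the input after a sufficiently long prefix of that pause gives a ratio of at least $(K+2)/8-o(1)$.

### 6.4 Integrality Gap Lower Bound.

Fix an integer $m\ge1$. We define new trees $\mathcal T_k$, with probability distributions $\lambda_k$ on their jobs. Again $\mathcal T_0$ has one job of weight 1. Now $\mathcal T_k$ is the stack of $\mathcal T_{k-1}$ in which routes of length less than $m$ receive a new copy, and routes of length $m$ receive a cap of weight $2^k$.

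To sample from $\lambda_k$, choose a route $v_1,\dots,v_m$ by independent draws from $\lambda_{k-1}$. Output $v_\ell$ with probability $2^{-\ell}$ for each $\ell\le m$, and output the cap at $v_m$ with the remaining probability $2^{-m}$. This geometric choice follows [15].

**Claim 6.5 (Large Score).** *Every plan for $\mathcal T_k$ has $\mathbb E_{v\sim\lambda_k}[\sigma_{2^k}(v)]\ge2^k$.*

*Proof.* The case $k=0$ is immediate. For $k\ge1$, fix the route. By Lemma 6.2, the expected score is at least
$$\sum_{i=1}^m2^{1-i}\big(x_i+2^{k-1}q_i\big)+2^{k-m}.$$
Now let the route be random. Given $v_1,\dots,v_{i-1}$, the copy $C_i$ and its induced plan are fixed. Induction therefore gives $\mathbb E[x_i+2^{k-1}q_i]\ge2^{k-1}$. The total is at least $2^k(1-2^{-m})+2^{k-m}=2^k$. $\square$

**Claim 6.6 (Small Local Optima).** *Let $\mu_k=\mathbb E_{v\sim\lambda_k}[d(v)]$ and $K=2^m$. Then $\mu_K\le 4\cdot2^K/(m+2)$.*

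*Proof.* We have $\sum_{\ell=1}^m\ell2^{-\ell}=2(1-\eta)$, where $\eta=(m+2)2^{-m-1}$. Hence $\mu_k=2(1-\eta)\mu_{k-1}+2^{k-m}$. Since $\mu_0=1$,
$$\frac{\mu_K}{2^K}\le(1-\eta)^K+\frac{2^{-m}}{\eta}\le e^{-(m+2)/2}+\frac2{m+2}\le\frac4{m+2}.\qquad\square$$

*Proof of the lower bounds in Theorem 1.1.* Let $K=2^m$ and $E=(m+1)^K$. By induction on $k$, the tree $\mathcal T_k$ has height at most $(m+1)^k$, and each $\lambda_k(v)$ equals $2^{-e}$ for an integer $e<(m+1)^k$. In particular, $\mathcal T_K$ has at most $2^E$ jobs.

Realize $\mathcal T_K$ with $\Gamma=2^{E+K+1}$ and $\ell_v=\lambda_K(v)R$, where $R=2^E\Delta$. These pause lengths are positive integers.

Given a schedule, let $t_v$ minimize the alive weight during the pause of $v$. If the resulting plan fails at some $v$, that pause alone costs at least $\ell_v\Gamma/2\ge R2^K$. Otherwise, by Claim 6.5, the pauses cost at least $\sum_v\ell_v\,w(Z_v)\ge R2^K$. Thus $\mathrm{OPT}\ge R2^K$.

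On the other hand, Lemma 6.1 and $\mu_K\ge1$ give
$$\sum_t\mathrm{lp}_t\le\sum_t\mathrm{opt}_t\le R(\mu_K+1)+\Delta\le3R\mu_K.$$
By Claim 6.6, both ratios in Theorem 1.1 are at least $(m+2)/12$. Finally, $W=2^{2^m}$ and $\log n=O(E^2)$. So $m=\log\log W$ and $n\le 2^{2^{2^{O(m)}}}$, as required. $\square$

## 7 Summary and Closing Remarks.

The loss of the LP of [12] has two parts. Fractionality at a single time costs at most a factor 2, and for unit weights this is the whole gap. With weights, disagreement between times costs $\Theta(\log\log\log n)$ in the sum and $\Theta(\log\log n)$ at the worst time. Adding valid inequalities for individual times cannot give a constant gap, because our lower bounds hold against the exact values $\mathrm{opt}_t$.

We have not determined the integrality gap as a function of $W$ alone: our lower bound is $\Omega(\log\log W)$, while [12] gives $O(\log W)$. We also have not tried to make the construction of Theorem 1.2(a) efficient. A further question is how little coupling between times suffices for a constant gap.
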